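# Sharp Gait Limits for a Feedback-linearization-based Controller with Saturation: Critical Period and Admissible Amplitudes of a Tilt Vehicle

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shen, Ma and Tsuchiya showed, partly from numerical plots, that a tilt vehicle with a saturating gait has bounded tracking error for one set of gains, one gait and zero initial error. We treat arbitrary positive PD gains and arbitrary initial errors analytically. At their gait amplitude there is an explicit critical period $T^*$: all solutions are bounded for periods just below $T^*$, and all are unbounded from $T^*$ on. If the lateral PD loop is not underdamped, boundedness holds if and only if $T<T^*$. Under the same assumption, all solutions converge to one periodic motion on an explicit range of periods that contains theirs. We also determine exactly which amplitudes give global boundedness at sufficiently short periods.

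**Keywords**
Feedback linearization, Saturation, Gait plan, Critical period, Stability

## 1. Introduction

The tilt vehicle of [2] is a planar test model for tilt-rotor controllers. In [1], its yaw follows a penguin-inspired square wave, and negative thrust commands are clipped to zero. The main result there, [1, Proposition 2], says that the tracking error is bounded for amplitude $\pi/3$, period 2 and gains $(12,6,9,18)$. The proof assumes zero initial error and reads several steps from plots. The analysis reappears as Chapter 11 of [3]. The authors of [1] note that other settings can be unstable, and they propose wider parameters and circular references as further problems.

Intermittent feedback for integrators is studied in [4,5], where stabilizing gains are shown to exist for each class of persistently exciting signals. Here the gains are given, the interruptions depend on the state, and we seek the exact limit on the period. Tracking with unidirectional thrust is treated in [6], but with the thrust direction under feedback control.

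We use the following notion. The closed loop is **globally bounded** if there is a constant $B_0$ such that the tracking error $e$ of every solution satisfies

$$\limsup_{t\to\infty}|(e,\dot e)|\le B_0 .$$

For the vehicle and the gains of [1], our results are as follows.

- At amplitude $\pi/3$, the loop is globally bounded if and only if
$$T<T^*=\tfrac23\left(2+\sqrt2+\ln(1+\sqrt2)\right)\approx2.8637 .$$
- At that amplitude and for $2\le T<T^*$, one periodic motion attracts all solutions exponentially.
- An amplitude in $[0,\pi]$ gives global boundedness for some period if and only if it lies in $[0,\pi/6]\cup[\pi/3,2\pi/3)$.

Several ideas are borrowed. The decoupling of the longitudinal error at amplitude $\pi/3$ and the sampling at half periods come from [1]. Studying large motions of asymmetric oscillators through a planar return map is standard, see [7]. Our Lyapunov functions are of the classical Lur'e type [9], with a correction for fast oscillation in the spirit of [8].

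Sections 2 and 3 set up the closed loop, and Section 4 states the results. Sections 5–7 prove them. Section 8 evaluates them for the data of [1], and Section 9 discusses the hypotheses.

## 2. Dynamics, Reference and Gait Plan

The vehicle has mass $m$, thrust coefficient $K$ and yaw $\Lambda$. Its propellers are $2\theta$ apart, with $0<\theta<\pi/4$ ([1] takes $\theta=\pi/6$). The dynamics are

$$\begin{bmatrix}\ddot x\\ \ddot y\end{bmatrix}=\frac{K\omega_1^2}{m}\begin{bmatrix}\cos(\Lambda+\theta)\\ \sin(\Lambda+\theta)\end{bmatrix}+\frac{K\omega_2^2}{m}\begin{bmatrix}\cos(\Lambda-\theta)\\ \sin(\Lambda-\theta)\end{bmatrix}.\tag{1}$$

Unless stated otherwise, the reference is $(x_r,y_r)=(t^2/2,0)$, with acceleration $r=(1,0)$. The error is $e=(e_x,e_y)=(x_r-x,\,y_r-y)$.

The gait has amplitude $A\in[0,\pi]$ and period $T=2h$:

$$\Lambda(t)=\sigma(t)A,\qquad \sigma(t)=(-1)^{n+1}\quad\text{for } nh\le t<(n+1)h .$$

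Each of these half periods is called a *stance*.

## 3. Controller with Saturation

Write $a=K_{Y_1}$, $b=K_{Y_2}$, $K_1=\operatorname{diag}(K_{X_1},a)$ and $K_2=\operatorname{diag}(K_{X_2},b)$. The four gains are arbitrary positive numbers. The desired acceleration is

$$d=(X,Y)=r+K_1\dot e+K_2e .$$

The controller of [1] solves (1) for the values of $\omega_i^2$ that produce $d$, and replaces negative values by zero. Put $\alpha=A-\theta$, $\beta=A+\theta$ and $u^+=\max(u,0)$. The closed loop is

$$\ddot e=r-c_1^+\begin{bmatrix}\cos\beta\\ \sigma\sin\beta\end{bmatrix}-c_2^+\begin{bmatrix}\cos\alpha\\ \sigma\sin\alpha\end{bmatrix},\tag{2}$$

$$c_1=\frac{\sigma Y\cos\alpha-X\sin\alpha}{\sin2\theta},\qquad c_2=\frac{X\sin\beta-\sigma Y\cos\beta}{\sin2\theta}.\tag{3}$$

It is globally Lipschitz in the state, so solutions are unique and exist for all time.

The *large gait* is $A=\pi/2-\theta$, which is $\pi/3$ in [1]. With $\kappa=\cot2\theta>0$, Equation (2) then reads

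$$\ddot e_x=1-X^+,\qquad \ddot e_y=-\sigma\left[\kappa X^++(\sigma Y-\kappa X)^+\right].\tag{4}$$

## 4. Gait Limits

### 4.1. The Critical Period

Let $f$ solve $\ddot f+a\dot f+bf=0$ with $f(0)=0$ and $\dot f(0)=1$. Let $\tau_1$ be the first positive zero of $\dot f$, and put $F=f(\tau_1)$. For $\tau\in(\tau_1,2\tau_1]$ define

$$s(\tau)=-\frac{f(\tau)}{\dot f(\tau)},\qquad H(\tau)=\tau+s(\tau),\qquad \mu(\tau)=-e^{a\tau}\dot f(\tau).$$

**Lemma 1 (Monotonicity)**

On $(\tau_1,2\tau_1]$, the functions $s$ and $H$ decrease strictly from $\infty$ to $a/b$ and $2\tau_1+a/b$, respectively. The function $\mu$ increases strictly from $0$ to $e^{a\tau_1}$. If $a^2\ge4b$, then

$$F<\tau_1\le1/\sqrt b\le a/(2b).\tag{5}$$

**Proof**

Let $\nu=\sqrt{a^2/4-b}$, which may be imaginary; the case $\nu=0$ is understood as a limit. Then $\sinh(\nu\tau_1)/\nu=1/\sqrt b$, and

$$e^{at/2}\,(f,\dot f,\ddot f)=\frac1\nu\left(\sinh\nu t,\ \sqrt b\,\sinh\nu(\tau_1-t),\ b\sinh\nu(t-2\tau_1)\right).$$

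For imaginary $\nu$ we have $|\nu|\tau_1<\pi/2$. In all cases, therefore, $f>0>\ddot f$ on $(0,2\tau_1)$ and $\ddot f(2\tau_1)=0$. Hence $H'=f\ddot f/\dot f^2<0$, $s'=H'-1<0$ and $\mu'=be^{a\tau}f>0$ on $(\tau_1,2\tau_1)$.

The end values follow from $\ddot f(2\tau_1)=0$ and the Wronskian identity

$$\dot f^2-f\ddot f=\dot f^2+af\dot f+bf^2=e^{-at}.\tag{6}$$

Concavity gives $F<\tau_1$. For real $\nu$ we have $\tau_1\le\sinh(\nu\tau_1)/\nu$, which yields (5). ∎

Let $\tau^*\in(\tau_1,2\tau_1)$ be the unique solution of $\mu(\tau^*)=1$, and put

$$s^*=s(\tau^*),\qquad T^*=2(\tau^*+s^*),\qquad T_0=4\tau_1+2a/b .$$

By Lemma 1, $T_0<T^*$.

### 4.2. Main Results

**Proposition 1 (Critical Period)**

Let $A=\pi/2-\theta$.

(i) If $T\le4a/b$ or $T_0\le T<T^*$, the loop is globally bounded.

(ii) If $T\ge T^*$, every solution is unbounded, and $\liminf_{n}|e_y(nh)|/n\ge\kappa (s^*)^2/2$.

(iii) If $a^2\ge4b$, the loop is globally bounded if and only if $T<T^*$.

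**Proposition 2 (Periodic Motion)**

Let $A=\pi/2-\theta$, $a^2\ge4b$ and $4a/b\le T<T^*$. Then (2) has exactly one periodic solution. It satisfies $e_x\equiv0$ and $e_y(t+h)=-e_y(t)$, and every solution converges to it exponentially.

**Proposition 3 (Admissible Amplitudes)**

(i) If $A\in[0,\theta]\cup[\pi/2-\theta,\pi/2+\theta)$, the loop is globally bounded for all sufficiently small $T$.

(ii) For every other $A\in[0,\pi]$ and every $T$, a nonempty open set of initial errors gives $|e_x|\to\infty$.

(iii) If $|A-\pi/2|<\theta$ and $T$ is sufficiently small, the loop is globally bounded for every reference with bounded acceleration $r(t)$, including circles. More precisely, $\limsup|(e,\dot e)|\le C\limsup|r(t)|$, with $C$ independent of the reference.

In (i) and (iii), the bound on $T$ depends only on $\theta$, $A$ and the gains.

Below, $c$ and $C$ denote positive constants that may change from line to line.

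## 5. Proof of Proposition 1

**Lemma 2 (Longitudinal Error)**

If $\ddot e_x=1-X^++\varepsilon(t)$ and $\varepsilon$ decays exponentially, then $e_x$, $\dot e_x$ and $X-1$ decay exponentially.

**Proof**

Let $U(X)=\frac12(X^+)^2-X+\frac12$. This function is nonnegative and radially unbounded, and $U'^2\le2U$. For $V=\frac12K_{X_2}\dot e_x^2+U(X)$ we find

$$\dot V=-K_{X_1}U'^2+\varepsilon\,(K_{X_2}\dot e_x+K_{X_1}U')\le-K_{X_1}U'^2+C|\varepsilon|\sqrt V .$$

So $V$ and $\dot X$ are bounded, and $\int U'^2dt<\infty$. Barbalat's lemma gives $U'=X^+-1\to0$. Thus $X>0$ eventually, and the equation becomes a stable linear one with input $\varepsilon$. ∎

**Lemma 3 (Homogeneous Systems)**

Let $\Phi(t,\xi)$ be $T$-periodic and piecewise continuous in $t$. Let it be uniformly Lipschitz and positively homogeneous of degree one in $\xi$. Suppose every solution of $\dot\xi=\Phi$ has $\liminf|\xi(t)|=0$.

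Then all these solutions decay exponentially, and the solutions of $\dot\xi=\Phi+\varepsilon(t)$ satisfy $\limsup|\xi|\le C\limsup|\varepsilon|$.

**Proof**

Each unit initial state has $|\xi(nT)|<1/2$ for some $n\ge1$. By compactness, $n$ can be chosen below a fixed $n_0$.

Now consider a perturbed solution. By homogeneity and Gronwall's inequality, for each $j$ there is $1\le n\le n_0$ with

$$|\xi((j+n)T)|\le\tfrac12|\xi(jT)|+C\sup_{t\ge jT}|\varepsilon| .$$

Between these two times, $|\xi|\le C(|\xi(jT)|+\sup_{t\ge jT}|\varepsilon|)$. Iteration proves both claims. ∎

The lateral equation in (4) differs by at most $2\kappa|X|$ from the homogeneous equation

$$\ddot e_y=-\sigma(\sigma Y)^+ .\tag{7}$$

**Stance Coordinates**

On each stance, put $z=\sigma e_y$ and $w=a\dot z+bz=\sigma Y$, and measure time from the start of the stance. Let $(z_n,v_n)$ be the initial value of $(z,\dot z)$ on stance $n$. Then

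$$(z_{n+1},v_{n+1})=-(z(h),\dot z(h)).$$

Equation (7) becomes $\ddot z=-w^+$. Once $X\ge0$, Equation (4) gives

$$\ddot z=-\max(w,\kappa X).\tag{8}$$

The *linear flow* $\ddot z=-w$ from a state $(z_0,v_0)$ is

$$z=(\dot f+af)z_0+fv_0,\qquad \dot z=-bfz_0+\dot fv_0,\qquad w=w(0)\dot f+bv_0f.\tag{9}$$

By (6),

$$\dot f(\tau)+af(\tau)-bs(\tau)f(\tau)=-1/\mu(\tau).\tag{10}$$

For $\tau\in(\tau_1,2\tau_1]$, let $\xi_\tau=(s(\tau)-a/b,\,1)$. The linear flow from $\xi_\tau$ has $w=b(f+s(\tau)\dot f)$. Since $s$ decreases, (9) and (10) show that it satisfies

$$w>0\text{ on }[0,\tau),\qquad w<0\text{ on }(\tau,2\tau_1],\qquad (z,\dot z)(\tau)=\frac{(a/b,\,-1)}{\mu(\tau)}.\tag{11}$$

**Lemma 4 (Stance Inequalities)**

Suppose $\ddot z\le-\max(w,k)$ on $[0,h]$, where $k\ge0$ and $h=H(\tau)$ for some $\tau\in(\tau_1,2\tau_1]$. Then

$$-z(h)\ge\frac{z(0)}{\mu(\tau)}+\frac k2s(\tau)^2,\qquad -\dot z(h)\ge bFz(0)+k(h-\tau_1).\tag{12}$$

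**Proof**

Put $\rho=\ddot z+w\le0$ and $\phi=f+s(\tau)\dot f$. By (11), $\phi\ge0$ on $[0,\tau]$ and $\phi(\tau)=0$. Variation of constants and (10) give

$$z(\tau)+s(\tau)\dot z(\tau)=-\frac{z(0)}{\mu(\tau)}+\int_0^\tau\phi(\tau-t)\rho(t)\,dt\le-\frac{z(0)}{\mu(\tau)}.$$

In the same way, $\dot f\ge0$ on $[0,\tau_1]$ gives $\dot z(\tau_1)\le-bFz(0)$. Now integrate $\ddot z\le-k$ over $[\tau,h]$ and $[\tau_1,h]$, respectively. ∎

**Lemma 5 (Loss of Speed)**

Let $h\le2a/b$. If $t_-<t_+$ are consecutive zeros of $Y$ along a nonzero solution of (7), then $|\dot e_y(t_+)|<|\dot e_y(t_-)|$.

**Proof**

Write $v=\dot e_y$, so that $\dot Y=a\dot v+bv$. At a zero of $Y$ we have $\dot Y=bv\ne0$, so all zeros are simple.

By the symmetry $(e_y,\sigma)\mapsto(-e_y,-\sigma)$, assume $Y>0$ on $(t_-,t_+)$. Then $u_0:=v(t_-)>0>v(t_+)$. Call a stance *active* if $\sigma=1$ and *idle* otherwise. On $(t_-,t_+)$ we have $\dot v=-Y$ in active stances and $\dot v=0$ in idle ones.

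Suppose $v(t_+)\le-u_0$. For $0<u\le u_0$, let $t_1(u)$ and $t_2(u)$ be the first times in $[t_-,t_+]$ at which $v=u$ and $v=-u$, respectively. Put $Y_i(u)=Y(t_i(u))$ and $\delta=Y_1-Y_2$.

For $0<\zeta<u$, let $L_1$ and $L_2$ be the lengths of

$$I_1=[t_1(u),t_1(\zeta)],\qquad I_2=[t_2(\zeta),t_2(u)].$$

Integrate $\dot Y$ from $t_1(u)$ to $t_2(u)$, and slice $\int v\,dt$ by levels. This gives

$$\delta(u)=2au-b\int_0^u(L_1-L_2)\,d\zeta.\tag{13}$$

1° For small $u$, neither interval contains idle time, and $Y$ is bounded away from zero on both. So $L_i=O(u)$ and $\delta(u)>0$.

2° Assume $\delta>0$ on $(0,u)$. The active time in $I_i$ is $\ell_i=\int_\zeta^u du'/Y_i(u')$, so $\ell_2>\ell_1$.

If $I_1$ meets $j$ idle stances, then $L_1\le\ell_1+jh$ and $\ell_1\ge(j-1)h$. Hence $\ell_2>(j-1)h$. So $I_2$ meets at least $j$ active stances, and it contains at least $j-1$ whole idle ones. It follows that $L_1-L_2<h$, and (13) gives

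$$\delta(u)>(2a-bh)u\ge0 .$$

3° The function $t_1$ is right-continuous. The function $t_2$ can jump only across an idle stance, on which $\dot Y=-bu<0$. Hence $\delta(u+)\ge\delta(u)$.

Together, 1°–3° give $\delta>0$ on $(0,u_0]$. But $t_1(u_0)=t_-$, so $\delta(u_0)=-Y_2(u_0)\le0$. This is a contradiction. ∎

**Lemma 6 (Short Periods)**

If $T\le4a/b$, every solution of (7) has $\liminf|(e_y,\dot e_y)|=0$.

**Proof**

Take a nonzero solution, and again write $v=\dot e_y$.

1° Suppose $Y$ eventually has one sign, say positive. Then $v$ is nonincreasing. It stays nonnegative, since otherwise $\dot Y\le bv$ would force $Y\to-\infty$. So $v$ converges, and the integral of $Y$ over the active stances is finite.

Now $Y=\text{const}+av+b\int v\,dt$ has a limit in $[0,\infty]$, and this limit must be $0$. Thus $\int v\,dt<\infty$ and $v\to0$. The solution tends to zero.

2° Suppose $Y$ has zeros $t_j\to\infty$. By Lemma 5, $|v(t_j)|$ decreases to a limit $v_\infty$. If $v_\infty=0$, we are done.

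Otherwise, pass to a subsequence along which $t_j\bmod T$ and $v(t_j)$ converge. The corresponding translates of the solution converge locally uniformly to a solution that starts with $Y=0$ and $|v|=v_\infty$. At a later zero, this limit would have a sign change of $Y$ with $|v|<v_\infty$. The original solution would then also have such a zero, which is impossible.

So the limit tends to zero by 1°. Hence the original solution comes arbitrarily close to zero at arbitrarily late times. ∎

**Lemma 7 (Long Periods)**

If $T_0\le T<T^*$, every solution of (7) tends to zero.

**Proof**

By Lemma 1, $h=H(\tau_h)$ for a unique $\tau_h\in(\tau^*,2\tau_1]$, and $\mu(\tau_h)>1$. Let $P_0$ be the map $(z_n,v_n)\mapsto(z_{n+1},v_{n+1})$ of (7).

1° The sector $\mathcal C=\{z\ge0,\ v>0\}$ is the union of the rays through the points $\xi_\tau$. From $\xi_\tau$, the solution follows the linear flow until time $\tau$, and then coasts with $w<0$. Since $h-\tau\ge a/b$, (11) gives

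$$P_0\xi_\tau=\frac{\xi_{\tau'}}{\mu(\tau)},\qquad s(\tau')=h-\tau.\tag{14}$$

The map $\tau\mapsto\tau'$ is increasing, and $s(\tau')\le h$ keeps $\tau'$ away from $\tau_1$. Its iterates therefore converge monotonically to its only fixed point, $\tau_h$. As $\mu(\tau_h)>1$, all orbits in $\mathcal C$ tend to zero.

2° Take a nonzero state with $z\ge0$ and $v\le0$. By (9), the solution has $w\le0$ and $\dot z<0$ by time $\tau_1$. At that moment $z\le(a/b)|\dot z|$. It then coasts for a time at least $a/b$, so $P_0$ maps the state into $\mathcal C$.

3° It remains to consider orbits with $z_n<0$ for all $n$. Lemma 4 with $k=0$ gives $|z_{n+1}|\le|z_n|/\mu(\tau_h)$, so $z_n\to0$. On each stance $z$ is concave and $z(0)<0<z(h)$, so $v_n>0$.

Compare the orbit with the state $(0,v_n)=v_n\xi_{2\tau_1}$. Since $P_0$ is Lipschitz, (14) gives $v_{n+1}\le v_n/\mu(2\tau_1)+C|z_n|$. Hence $v_n\to0$. ∎

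**Main Proof**

By Lemma 2, $(e_x,\dot e_x)\to0$ and $X\to1$. Lemmas 3, 6 and 7 now prove (i).

For (ii), fix $0<k<\kappa$. On all late stances, (8) gives $\ddot z\le-\max(w,k)$. Let $[t_0,h-t_0]$ be the centered subinterval of length $T^*/2=H(\tau^*)$. Concavity of $z$, followed by Lemma 4 on this subinterval, gives

$$z(0)+z(h)\le z(t_0)+z(h-t_0)\le-k(s^*)^2/2 .$$

So $z_{n+1}\ge z_n+k(s^*)^2/2$ for all large $n$. Letting $k\uparrow\kappa$ proves (ii).

If $a^2\ge4b$, then (5) gives $T_0\le4a/b$. The two ranges in (i) then cover $(0,T^*)$, which proves (iii). ∎

## 6. Proof of Proposition 2

In this section $a^2\ge4b$ and $2a/b\le h<\tau^*+s^*$. As in Lemma 7, $h=H(\tau_h)$ with $\mu(\tau_h)>1$. Let $P$ be the stance map of (8) with $X\equiv1$, and define the closed convex set

$$S=\{(z,v):\ z\ge0,\ v\ge\kappa/(bF)\}.$$

**Lemma 8 (Capturing Set)**

We have $P(S)\subset S$. For every solution of (4), $(z_n,v_n)\in S$ for all large $n$.

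**Proof**

Let $\lambda_1\le\lambda_2$ be the roots of $\lambda^2-a\lambda+b$, and put $\chi=\lambda_1\tau_1$. By (5), $\chi^2\le\lambda_1/\lambda_2\le1$. The identity $\dot f+\lambda_2f=e^{-\lambda_1t}$ gives $bF=\lambda_1e^{-\chi}$. Therefore

$$bF(h-\tau_1)\ge e^{-\chi}\left(2+\frac{2\lambda_1}{\lambda_2}-\chi\right)\ge e^{-\chi}(2+2\chi^2-\chi)\ge e^{-\chi}(1+\chi+\chi^2)>1 .$$

Choose $0<k<\kappa$ with $k(h-\tau_1)\ge\kappa/(bF)$. Whenever $\kappa X\ge k$ on stance $n$, Lemma 4 gives

$$z_{n+1}\ge\frac{z_n}{\mu(\tau_h)}+\frac k2s(\tau_h)^2,\qquad v_{n+1}\ge bFz_n+\frac\kappa{bF}.$$

The first inequality keeps $z_n$ nonnegative once it is so, and makes it positive eventually. Both claims follow. ∎

For $\tau\in[\tau_1,2\tau_1]$, let $M(\tau)$ be the following linear map: apply the linear flow for time $\tau$, coast for time $h-\tau$, and change sign.

**Lemma 9 (Jacobian)**

At each point of $S$, $DP=M(\tau)$ for some $\tau\in[\tau_1,2\tau_1]$.

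**Proof**

Consider the linear flow from $(z,v)\in S$. By (9), $w>0$ on $[0,\tau_1]$, and

$$w(\tau_1)=bFv\ge\kappa,\qquad w(2\tau_1)=bz\dot f(2\tau_1)\le0 .$$

Also $\dot w(0)\le(b-a^2)v<0$, and $\frac{d}{dt}(e^{at}\dot w)=-be^{at}w<0$ while $w>0$. So $w$ first reaches $\kappa$ at some $\tau\in[\tau_1,2\tau_1)$, with $\dot w(\tau)<0$.

After that time, the solution of (8) has $\ddot w=-b\kappa$, so it remains saturated. The crossing is transversal and the vector field is continuous. Hence $DP$ is the product of the two linearized flows and the sign change. ∎

**Lemma 10 (Common Norm)**

Let $D=\max(a/b,\ h-\tau^*-a/b)$ and

$$\|(z,v)\|=\max\left(|v|,\ |2z/D-v|\right).$$

Then $\gamma:=\max_{\tau_1\le\tau\le2\tau_1}\|M(\tau)\|<1$.

**Proof**

The linear flow strictly decreases $\dot z^2+bz^2$, and it takes $\xi_{\tau^*}$ to $(a/b,-1)$. Hence $s^*>2a/b$, and so $D+a/b<s^*$. By (5), $h-\tau\ge h-a/b\ge D$ for $\tau\le2\tau_1$.

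The unit ball has vertices $\pm(0,1)$ and $\pm(D,1)$. Fix a vertex $(z_0,1)$. It equals $\xi_{\hat\tau}$ for some $\hat\tau\in(\tau^*,2\tau_1]$. Let $w$ belong to its linear flow, and write

$$M(\tau)\xi_{\hat\tau}=(\hat z,\hat v),\qquad N=2\hat z/D-\hat v .$$

From (9),

$$\hat v=bfz_0-\dot f\ge0,\qquad \hat z=\Big(h-\tau-\frac ab\Big)\hat v-\frac wb,\qquad \frac{d\hat v}{d\tau}=w,\qquad\frac{d\hat z}{d\tau}=(h-\tau)w .$$

By (11), each of $\hat v$, $\hat z$ and $N$ increases until $\hat\tau$ and decreases afterwards. At $\hat\tau$ we have $\hat v=1/\mu(\hat\tau)<1$ and $\hat z\le D\hat v$. So $0\le\hat v<1$ and $N<1$ on $[\tau_1,2\tau_1]$. It remains to show $N>-1$.

1° Let $z_0=0$. Then $\hat z=-f+(h-\tau)\hat v\ge-F+D\hat v$. By (5), $N\ge-2F/D>-1$.

2° Let $z_0=D$. At $2\tau_1$ we have $w\le0$, so $\hat z\ge0$. At $\tau_1$,

$$\hat z=F\left[(h-\tau_1-a/b)\,bD-1\right]\ge F\left[a^2/(2b)-1\right]>0 .$$

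Hence $\hat z\ge0$ on the whole interval, and $N\ge-\hat v>-1$.

Every vertex is thus mapped into the open unit ball. Compactness in $\tau$ gives $\gamma<1$. ∎

**Main Proof**

By Lemmas 8–10, $P$ is a contraction of $S$. Its fixed point $\bar\xi$ gives a solution of (4) with $e_x\equiv0$ and $e_y(t+h)=-e_y(t)$.

For any solution and all large $n$, Lemma 8 and Gronwall's inequality give

$$\|(z_{n+1},v_{n+1})-\bar\xi\|\le\gamma\|(z_n,v_n)-\bar\xi\|+C\sup_{t\ge nh}|X(t)-1| .$$

The last term decays exponentially by Lemma 2. This proves exponential convergence at the switching times, and Gronwall's inequality extends it to all times. Uniqueness follows. ∎

## 7. Proof of Proposition 3

### 7.1. Inadmissible Amplitudes

1° If $A\ge\pi/2+\theta$, then $\cos\alpha\le0$ and $\cos\beta\le0$. So $\ddot e_x\ge1$ for every solution.

2° Let $\theta<A<\pi/2-\theta$, so that $0<\alpha<\beta<\pi/2$. With $\rho=c_1^++c_2^+$, Equation (2) gives

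$$\ddot e_x\le1-\rho\cos\beta,\qquad|\ddot e_y|\le\rho .$$

Let $J$ be an interval of length $T$ that begins at the midpoint of a stance, and put $I=\int_J\rho\,dt$. On $J$, the signal $\sigma$ has mean zero and is even about the center. It is therefore orthogonal to all affine functions. Moreover, $Y$ differs on $J$ from an affine function by at most $(a+bT)I$.

If $X\le-M$ on $J$, then (3) gives

$$I\ge\sin2\theta\int_Jc_1\,dt\ge MT\sin\alpha-T(a+bT)I .$$

Fix $M$ so large that this inequality forces $I\cos\beta\ge T+1$.

Suppose $\dot e_x<-T$ and $1+K_{X_2}e_x<-M$ at the start of $J$. Since $\ddot e_x\le1$, we have $\dot e_x<0$ and $X<-M$ throughout $J$. So $\dot e_x$ drops by at least 1 over $J$, and both conditions hold again at its end. By induction, $\dot e_x\to-\infty$.

The two conditions define a nonempty open set, and its preimage at time zero is also nonempty and open. This proves (ii).

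### 7.2. Boundary Amplitudes

The amplitude $A=\pi/2-\theta$ is covered by Proposition 1.

For $A=\theta$, the lateral equation is exactly (7), and

$$\ddot e_x=1-(X-\kappa\sigma Y)^+-\kappa(\sigma Y)^+ .$$

If $T\le4a/b$, the lateral error decays exponentially by Lemmas 3 and 6. Lemma 2 then applies with $|\varepsilon|\le2\kappa|Y|$.

### 7.3. Remaining Amplitudes

Let $A<\theta$ or $|A-\pi/2|<\theta$. In both cases $\cos\alpha>0$ and $\cot\alpha\cot\beta<0$.

Multiply the $y$ coordinate by $\sqrt{-\cot\alpha\cot\beta}$. This leaves $r=(1,0)$ and the diagonal gains unchanged. It makes the two thrust directions in (2) orthogonal in both stances, so clipping becomes an orthogonal projection.

Let $m_1,\dots,m_4$ be the resulting unit thrust directions, and let $\sigma_i$ be the value of $\sigma$ for which $m_i$ is used. Put

$$v=\dot e,\qquad q_i=m_i\cdot d,\qquad p_i=m_i\cdot K_2v,$$

$$g=\tfrac12\sum q_i^+m_i-r,\qquad\tilde g=\tfrac12\sum\sigma_iq_i^+m_i .$$

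The closed loop becomes

$$\dot v=-g-\sigma\tilde g,\qquad\dot d=K_1\dot v+K_2v .$$

**Lyapunov Candidate**

The function $V=\frac12v\cdot K_2v+\frac14\sum(q_i^+)^2-r\cdot d$ satisfies

$$\dot V=-g\cdot K_1g-\sigma E,\qquad E=\tfrac12\sum\sigma_iq_i^+\,(m_i\cdot K_1g+p_i).$$

Let $\Sigma(t)=\int_0^t\sigma$, so that $|\Sigma|\le h$. Define

$$W=V+\Sigma E-\sqrt h\,B,\qquad B=\sum q_i^+p_i .$$

Along solutions, $W$ is locally Lipschitz in time. Almost everywhere,

$$\dot W=-g\cdot K_1g+\Sigma\dot E-\sqrt h\,\dot B.\tag{15}$$

The constants $c$ and $C$ below do not depend on $h$.

**Proof of (i)**

Put $Q=\sum q_i^+$, $R=\sum_{q_i>0}|p_i|$ and $G=|g|+|r|$.

1° *Derivative estimate.* The directions $m_i$ with $q_i>0$ lie in an open half-plane, so their convex hull misses the origin. There are finitely many such sets of directions. Hence $Q\le C|g+r|\le CG$.

It follows that $|\dot v|$, $|\dot p_i|$ and $|\dot q_i-p_i|$ are at most $CG$, and that $|\dot g|\le C(G+R)$. Differentiating $E$ and $B$ gives

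$$|\dot E|\le C(G^2+R^2),\qquad\dot B\ge\tfrac14R^2-CGR-CG^2\ge\tfrac18R^2-CG^2.\tag{16}$$

For small $h$, (15) and (16) yield

$$\dot W\le-c|g|^2-\tfrac1{16}\sqrt h\,R^2+C\sqrt h.\tag{17}$$

2° *Strict decrease.* Let $\eta$ be the distance from $r$ to the union of the lines $\mathbb Rm_i$. It is positive, because $\sin\alpha\ne0$ and $\sin\beta\ne0$.

Where $|g|\ge\eta$, (17) is below a negative constant for small $h$. Where $|g|<\eta$, the vector $g+r$ lies on none of the lines. So two linearly independent $m_i$ have $q_i>0$. This implies $R\ge c|v|$ and $|d|\le CQ\le C$.

Thus, for each small $h$, $\dot W$ is below a negative constant outside a compact set of states $(d,v)$.

3° *Radial unboundedness.* The vector $r$ is a positive combination of the two independent directions that come from $(\cos\alpha,\pm\sin\alpha)$. Since $-q_i=|q_i|-2q_i^+$, we get $-r\cdot d\ge c|d|-CQ$. Also $|E|+|B|\le C(1+Q^2+|v|^2)$. For small $h$, therefore,

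$$W\ge c(|v|^2+|d|)-C .$$

By 2° and 3°, every solution reaches the compact set of 2°. Afterwards $W$ never exceeds its supremum over that set and over all times, which is finite. This proves global boundedness. ∎

**Proof of (iii)**

First take $r=0$. Since $\cos\beta<0<\cos\alpha$, the four directions positively span the plane. So $|d|\le CQ\le C|g|$.

In the definition of $W$, replace $B$ by $d\cdot K_2v$. Then $\dot B\ge c|v|^2-C|g|^2$, while the first bound in (16) gives $|\dot E|\le C(|g|^2+|v|^2)$. For small $h$, $W$ is comparable to $|d|^2+|v|^2$, and (15) gives $\dot W\le-c\sqrt h\,W$.

So all solutions of the homogeneous system with $r=0$ tend to zero. In the variables $(e,\dot e)$, a general reference changes the right side of (2) by at most $C|r(t)|$. Lemma 3 completes the proof. ∎

## 8. Results for the Original Parameters

For $a=9$ and $b=18$ we have $a^2\ge4b$, and

$$f(t)=\tfrac13(e^{-3t}-e^{-6t}),\qquad\mu(\tau)=e^{6\tau}-2e^{3\tau}.$$

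Hence $e^{3\tau^*}=1+\sqrt2$ and $s^*=(2+\sqrt2)/3$. This gives the value of $T^*$ in Section 1.

The period used in [1] is $T=2=4a/b$, so Proposition 2 applies. The bounded oscillation reported there converges to a periodic motion, and the same motion attracts every initial error.

The amplitude $\pi/3$ lies on the boundary of the admissible set. Lowering it to any value in $(\pi/6,\pi/3)$ destroys global boundedness, for all gains and all periods.

## 9. Conclusions and Discussions

For the large gait and all positive gains, $T^*$ is the supremum of the periods that give global boundedness. When $a^2\ge4b$, every shorter period gives it too. The set of admissible amplitudes depends only on $\theta$. Two remarks show that the extra hypotheses in Propositions 1(iii) and 2 cannot simply be removed.

**Remark 1 (Light Damping)**

Proposition 1(iii) is false for $b=1$ and small $a>0$.

To see this, consider (7) with $a=0$. Start from $(e_y,\dot e_y)=(0,1)$ a short time $\epsilon>0$ before a stance with $\sigma=1$. Put

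$$p=\epsilon\cos h+\sin h,\qquad q=\cos h-\epsilon\sin h .$$

For $h$ near $\pi/2$, the next zero of $e_y$ occurs after time $3h$ if

$$(p+hq)\cos(h-\epsilon)+q\sin(h-\epsilon)=0 .$$

At $(h,\epsilon)=(\pi/2,0)$, the left side vanishes and has gradient $(-2,0)$. So it has a root $h=\pi/2+O(\epsilon^2)$. The speed at that zero is

$$\sqrt{(p+hq)^2+q^2}=1-\pi\epsilon/2+O(\epsilon^2)<1 .$$

Reversing time about the midpoint of a stance gives a solution with $e_y(t+3h)=-\lambda e_y(t)$ and $\lambda>1$. Its zeros are isolated, so $P_0^3$ is differentiable on the corresponding ray. The determinant is one, so the eigenvalues are $\lambda$ and $1/\lambda$.

A narrow cone about this ray is therefore expanded and mapped strictly into itself. Both properties persist for small $a>0$. For large states, they also persist under the bounded difference between (7) and (4) with $X\equiv1$. So unbounded solutions exist at a period near $\pi$, although $T^*>T_0$ and $T_0\to2\pi$ as $a\to0$.

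**Remark 2 (Very Short Periods)**

Uniqueness in Proposition 2 needs a lower bound on $T$. If $a^2\ge4b$ and $T<4/a$, then $z=\kappa t(h-t)/2$ has $w\le\kappa ah/2<\kappa$ on $[0,h]$. It therefore gives a periodic solution that is saturated at all times. Adding any small constant to $e_y$ gives another one.

Two questions remain open here. For $a^2<4b$, the periods between $4a/b$ and $T_0$ are not classified. For $a^2\ge4b$ and $T<4a/b$, we prove boundedness but not convergence.
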